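# Gaussian Approximation and Multiplier Bootstrap for SGD on Almost Every Convex Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the multiplier bootstrap for averaged Stochastic Gradient Descent (SGD) is generically valid without any smoothness assumption. Fix a convex loss, a data distribution under which its subgradients satisfy a second-moment bound, and a closed convex constraint set. For almost every linear term added to the objective, projected SGD with step sizes $c_0/k$ and large enough $c_0$ has an asymptotically normal average, and the bootstrap reproduces its law. An online correction attains the Polyak–Juditsky covariance. Neither strong convexity nor an active manifold is required. The order of the step sizes cannot be increased: for steps $k^{-\gamma}$ with $\gamma\in(1/2,1)$, normality and bootstrap validity can both fail at almost every linear term, even for a $C^2$ strongly convex function. Our main tool is a refinement of Alexandrov's theorem that describes all subgradients near a generic minimizer.

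## 1 INTRODUCTION

Consider the convex stochastic program
$$
\mathbb E[\ell(\theta,\xi)]-\langle v,\theta\rangle\ \to\ \min_{\theta\in\mathcal X},\qquad \mathcal X\subset\mathbb R^d. \tag{1}
$$
We call $v$ the *tilt* and write $\theta^\star=\theta^\star(v)$ for the solution. Given i.i.d. observations $\xi_k$ and subgradients $F(\theta,\xi)\in\partial_\theta\ell(\theta,\xi)$, projected SGD and its average are
$$
\theta_k=\Pi_{\mathcal X}\big(\theta_{k-1}-\alpha_k(F(\theta_{k-1},\xi_k)-v)\big),\qquad \bar\theta_n=\frac1n\sum_{k=0}^{n-1}\theta_k, \tag{2}
$$
with a fixed $\theta_0\in\mathcal X$. The tilt is often a natural parameter of the problem. It is the index of a geometric quantile (Chaudhuri, 1996), the vector of target weights in semi-discrete optimal transport, and, up to sign, the first-stage cost in a two-stage program.

For smooth unconstrained problems, $\sqrt n(\bar\theta_n-\theta^\star)$ is asymptotically normal with an optimal covariance $\Sigma_\infty$ (Polyak and Juditsky, 1992). The multiplier bootstrap of Fang et al. (2018) turns this into confidence sets, and Sheshukova et al. (2026) bounded its error in finite samples. They assume a Lipschitz gradient, a locally Lipschitz Hessian and Lipschitz noise, and they leave projections and quantile-type losses open.

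The bootstrap is most useful when there is no Hessian to plug in, and neither (2) nor its bootstrap version needs more than subgradients. This raises two questions:

(i) Does inference from SGD need any regularity beyond convexity?

(ii) If not, which step sizes should be used?

Some tilts must be excluded. For example, the limit is not Gaussian when the unconstrained minimizer lies exactly on the boundary of $\mathcal X$ (see Andrews, 2000). We show that a null set is all that has to be excluded. Our starting point is an observation of Sheshukova et al.: the bootstrap needs a Gaussian approximation with *some* covariance, not necessarily $\Sigma_\infty$. Our contributions are as follows.

- For every convex problem (1) with two moments and almost every tilt, we prove asymptotic normality and bootstrap validity with steps $c_0/(k+k_0)$ (Theorems 1 and 2).
- We prove a linearization theorem for the subdifferential of an arbitrary convex function at almost every tilt (Theorem 3). It replaces the Taylor expansion of the gradient.
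- We construct an online estimator with covariance $\Sigma_\infty$ in the same generality (Theorem 4).
- We show that the usual Polyak–Ruppert step sizes admit no such theory (Theorem 5).

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $P_E$ for the orthogonal projector onto a subspace $E$, and $\operatorname{ri}$ for the relative interior. The class of convex Borel subsets of $\mathbb R^q$ is $\mathcal C(\mathbb R^q)$. "Almost every" refers to Lebesgue measure. The dimension is fixed, and constants $C$ may depend on the problem but not on $n$.

**Literature review.** For steps $c_0/k$, asymptotic normality under differentiability of the mean gradient goes back to Chung (1954) and Sacks (1958). Sharp approximation rates are now known for linear recursions (Butyrin et al., 2026) and for smooth SGD (Belomestny et al., 2026). Cai et al. (2026) give Berry–Esseen bounds for a class of nonsmooth recursions.

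The closest work is that of Duchi and Ruan (2021) and Davis et al. (2024). The first paper identifies the optimal covariance under smooth constraints. The second proves asymptotic normality of projected and subgradient methods when the solution lies on a smooth active manifold, along which the subgradients satisfy a Lipschitz-type condition. Jiang et al. (2025) estimate the covariance in that setting. Active manifolds exist for generic tilts of *semialgebraic* problems (Bolte et al., 2011), but a general convex function need not have them. To our knowledge, no central limit theorem for (2) was known for arbitrary convex problems.

We borrow the $\mathcal{UV}$ decomposition of Lemaréchal et al. (2000), and the idea of Davis et al. that motion across a kink is negligible. Our covering lemma is modelled on the real analysis of sections in Caffarelli and Gutiérrez (1996), but needs no doubling condition.

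## 2 MAIN RESULTS

The bootstrap trajectory uses the same data and random weights $w_k$:
$$
\theta^{\mathsf b}_k=\Pi_{\mathcal X}\big(\theta^{\mathsf b}_{k-1}-\alpha_kw_k(F(\theta^{\mathsf b}_{k-1},\xi_k)-v)\big),\qquad\theta_0^{\mathsf b}=\theta_0. \tag{3}
$$
Its average is $\bar\theta_n^{\mathsf b}$, and $\mathbb P^{\mathsf b}$ denotes probability given the data.

Let $f(\theta)=\mathbb E\ell(\theta,\xi)$ on $\mathcal X$ and $f=+\infty$ elsewhere. Let $g=f^*$ be its convex conjugate and $\mathcal V=\operatorname{int}\operatorname{dom}g$. Up to a null set, $\mathcal V$ is the set of tilts for which (1) has a solution. By the theorem of Alexandrov (1939), almost every $v\in\mathcal V$ admits an expansion
$$
g(v+q)=g(v)+\langle\theta^\star(v),q\rangle+\tfrac12\langle J(v)q,q\rangle+o(\|q\|^2) \tag{4}
$$
with a symmetric matrix $J=J(v)\succeq0$. At such a tilt the solution $\theta^\star(v)$ is unique.

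**Assumptions.**

**A1.** The set $\mathcal X$ is closed and convex, with nonempty interior. Each $\ell(\cdot,\xi):\mathbb R^d\to\mathbb R$ is convex, each $\ell(\theta,\cdot)$ is integrable, and $F$ is jointly measurable.

**A2.** There is a constant $C_F$ such that $\mathbb E\|F(\theta,\xi)\|^2\le C_F(1+\|\theta\|^2)$ for all $\theta\in\mathbb R^d$.

**A3.** The weights are i.i.d. and independent of the data, with mean $1$ and variance $1$.

**A4.** The step sizes are $\alpha_k=c_0/(k+k_0)$, with $k_0\ge0$ and $c_0>\|J(v)\|$.

**Discussion of assumptions.** The data may be discrete or singular, and $F$ may be discontinuous at $\theta^\star$. If $f$ is $\mu$-strongly convex, then $\mathcal V=\mathbb R^d$ and $\|J\|\le1/\mu$, so any $c_0>1/\mu$ satisfies A4.

Let $R$ be the range of $J$, and let $H$ be the inverse of $J$ on $R$. Define on $R$
$$
Q(s)=(H-c_0^{-1}I)^{-1}\big(I-s^{c_0H-I}\big),\quad s\in[0,1],\qquad \Psi=\big(H-(2c_0)^{-1}I\big)^{-1},
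$$
and extend $H$, $Q$ and $\Psi$ by zero on $\ker J$. Put
$$
\eta_k=F(\theta^\star,\xi_k)-v,\qquad\Sigma_\xi=\operatorname{Cov}(\eta_1),\qquad\Gamma=\int_0^1Q(s)\Sigma_\xi Q(s)\,ds,\qquad\Sigma_\infty=J\Sigma_\xi J.
$$
For a smooth unconstrained problem, $J$ is the inverse Hessian and $\Sigma_\infty$ is the Polyak–Juditsky covariance.

Throughout, $\mathcal V_0\subset\mathcal V$ is the set constructed in Theorem 3. **It depends only on $f$, and $\mathcal V\setminus\mathcal V_0$ has measure zero.**

### 2.1 Multiplier bootstrap validity

**Theorem 1.** *Let $v\in\mathcal V_0$ and assume A1–A4. Then*
$$
\sqrt n(\bar\theta_n-\theta^\star)\xrightarrow{d}\mathcal N(0,\Gamma),
$$
*and the law of $\sqrt n(\bar\theta^{\mathsf b}_n-\bar\theta_n)$ under $\mathbb P^{\mathsf b}$ converges weakly, in probability, to the same limit. For every $\mathsf M\in\mathbb R^{q\times d}$ such that $\mathsf M\Gamma\mathsf M^\top$ is invertible,*
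$$
\sup_{B\in\mathcal C(\mathbb R^q)}\Big|\mathbb P^{\mathsf b}\big(\sqrt n\,\mathsf M(\bar\theta_n^{\mathsf b}-\bar\theta_n)\in B\big)-\mathbb P\big(\sqrt n\,\mathsf M(\bar\theta_n-\theta^\star)\in B\big)\Big|\xrightarrow{\ \mathbb P\ }0. \tag{5}
$$

**Remark 1.** The matrix $\mathsf M$ is needed because kinks and active constraints make $\Gamma$ singular. Integrating in an eigenbasis of $H$ gives $\Gamma\succeq\Sigma_\infty$ and $\operatorname{tr}\Gamma\le(1-\|J\|/(2c_0))^{-1}\operatorname{tr}\Sigma_\infty$.

**Remark 2.** The theorem is asymptotic, and it does not say whether a prescribed tilt belongs to $\mathcal V_0$. A tilt drawn from any density on $\mathcal V$, however concentrated, belongs to $\mathcal V_0$ almost surely.

The proof, in Appendix A, combines the conditional Lindeberg theorem with the next result.

### 2.2 Gaussian approximation in the real and bootstrap worlds

We treat both worlds through one recursion, which also contains a small deterministic input $h\in\mathbb R^d$:
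$$
\theta_k=\Pi_{\mathcal X}(\theta_{k-1}-\alpha_kD_k),\qquad D_k=w_k(F(\theta_{k-1},\xi_k)-v)-k^{-1/2}h. \tag{6}
$$

**Theorem 2.** *Let $v\in\mathcal V_0$ and assume A1, A2 and A4. Suppose that A3 holds or that $w_k\equiv1$. Then the average of (6) satisfies*
$$
\sqrt n(\bar\theta_n-\theta^\star)=-\frac1{\sqrt n}\sum_{k=1}^nw_kQ(k/n)\eta_k+2\Psi h+o_{\mathbb P}(1).
$$

*Proof sketch.* Each step uses, up to noise, a subgradient $p_k\in\partial f(\theta_k)$. The classical argument rests on the relation $\theta_k-\theta^\star\approx J(p_k-v)$, which is false here. Take $f(u,y)=u^2/2+|y-u^2/4|$ and $v=0$. Then $J=\operatorname{diag}(1,0)$, while off the parabola $Jp$ equals $(u/2,0)$ or $(3u/2,0)$. We show that the relation does hold after averaging over time. The full proof is in Appendix B.

### 2.3 Linearization at almost every tilt

In this example the vector field $Z(u,y)=(1,u/2)$ satisfies $\langle p,Z\rangle=u$ for every subgradient. It is nearly constant near the minimizer, and only its component across the kink varies. Every convex function has an approximate field of this kind at almost every tilt.

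Let $S(v)=\partial f(\theta^\star(v))$, and let $V(v)$ be the linear span of $S(v)-v$. To *normalize at $v$* means to replace $f$ by $f(\theta^\star+\cdot)-f(\theta^\star)-\langle v,\cdot\rangle$. After this, $v=\theta^\star=0$, and $f$ and $g$ are nonnegative and vanish at $0$. For $t>0$ and $p\in\partial f(\theta)$, put
$$
\mathcal E_t(\theta,p)=1+\|p\|^2+t^{-2}\max_{y:\,f(y)\le t^2}\langle p,\theta-y\rangle .
$$

**Theorem 3.** *Let $f:\mathbb R^d\to(-\infty,+\infty]$ be a closed convex function whose domain has nonempty interior. There is a set $\mathcal V_0$ of full measure in $\mathcal V$ with the following properties. Every $v\in\mathcal V_0$ satisfies (4) and $v\in\operatorname{ri}S(v)$. After normalizing at $v$, for all $a\in\mathbb R^d$, all $\varepsilon>0$ and all sufficiently small $t>0$, there is a map $Z:\mathbb R^d\to\mathbb R^d$ such that, for all $\theta,\theta'$,*

*(a) $\|Z(\theta)-Ja\|\le\varepsilon$;*

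*(b) $Z(\theta)-Z(\theta')\in V$ and $\|Z(\theta)-Z(\theta')\|\le\varepsilon t^{-1}\|\theta-\theta'\|$;*

*(c) $\langle a,\theta\rangle\le\langle p,Z(\theta)\rangle+\varepsilon t\,\mathcal E_t(\theta,p)$ for every $p\in\partial f(\theta)$.*

*Proof sketch.* The function $f$ grows quadratically along $R$ and linearly along $V$. In the remaining directions it has infinite curvature but no kink, as happens for the primitive of a Cantor function. These directions have no natural scale, so we rescale by the level sets of $g$. A covering lemma shows that $J$ is almost constant along these directions, however eccentric the level sets are. Convexity then forces every rescaled limit to split off a quadratic function on $R$. The directions in $V$ are handled through the approximate continuity of $v\mapsto S(v)$. The full proof is in Appendix C.

### 2.4 Attaining the Polyak–Juditsky covariance

Run (6) on the same data with $w_k\equiv1$ and $h$ equal to the $j$-th basis vector, and call the average $\bar\theta_n^{(j)}$. Let $\hat\Psi_n$ be the matrix with columns $\frac{\sqrt n}2(\bar\theta_n^{(j)}-\bar\theta_n)$, $j=1,\dots,d$. Set
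$$
\hat J_n=\hat\Psi_n\big(I+\hat\Psi_n/(2c_0)\big)^{-1},\qquad\hat\theta_n=\bar\theta_n+c_0^{-1}\hat J_n(\theta_n-\bar\theta_n),
$$
with $\hat J_n=0$ if the inverse does not exist. Let $\hat\Sigma_n=n^{-1}\sum_{k\le n}D_kD_k^\top$, computed along (2).

**Theorem 4.** *Let $v\in\mathcal V_0$ and assume A1, A2 and A4. Then*
$$
\sqrt n(\hat\theta_n-\theta^\star)=-\frac1{\sqrt n}\sum_{k=1}^nJ\eta_k+o_{\mathbb P}(1)\xrightarrow{d}\mathcal N(0,\Sigma_\infty),\qquad\hat J_n\hat\Sigma_n\hat J_n^\top\xrightarrow{\ \mathbb P\ }\Sigma_\infty .
$$

This is a one-step correction with an estimated slope, in the spirit of Venter (1967). In the settings of Duchi and Ruan (2021) and Davis et al. (2024), $\Sigma_\infty$ is the local minimax covariance.

**Lower bounds.** The usual way to reach $\Sigma_\infty$ is to take steps with $k\alpha_k\to\infty$. In our generality this fails.

**Theorem 5.** *Let $\alpha_k$ be nonincreasing, with $\sum\alpha_k^2<\infty$ and $k\alpha_k\uparrow\infty$. Assume A3. There is $f\in C^2(\mathbb R)$ with $1/2\le f''\le3/2$ such that the following holds for $\mathcal X=\mathbb R$ and $F(\theta,\xi)=f'(\theta)+\xi$, $\xi\sim\mathcal N(0,1)$. For almost every $v$ there is a subsequence of sample sizes along which, in probability, $\sqrt n|\bar\theta_n-\theta^\star|\to\infty$ and the supremum in (5), with $\mathsf M=1$, tends to $1$.*

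**Discussion.** Theorem 5 covers $\alpha_k=c_0(k+k_0)^{-\gamma}$ for every $\gamma\in(1/2,1)$. Its example satisfies all conditions that Sheshukova et al. (2026) place on the objective and the noise, except local Lipschitz continuity of the Hessian. With large steps the iterates fluctuate on the scale $\sqrt{\alpha_n}\gg n^{-1/2}$. They average out finer features of $f$, although these can move the minimizer by much more than $n^{-1/2}$.

## 3 CONCLUSION

At almost every tilt, convexity and two moments suffice for a central limit theorem, a valid multiplier bootstrap and an online estimator with the Polyak–Juditsky covariance. Steps of order $1/k$ achieve this, and larger regular steps do not. We have not obtained rates of convergence, and a finer description of the exceptional tilts remains open.

## Appendix A. Proof of Theorem 1

The function $Q$ is continuous on $[0,1]$, and $P_R\eta_1$ is centered by Lemma 3 below. Theorem 2 with $w_k\equiv1$ and $h=0$, together with Lindeberg's theorem, gives the first claim. Applying Theorem 2 also to (3), we get
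$$
\sqrt n(\bar\theta_n^{\mathsf b}-\bar\theta_n)=W^{\mathsf b}_n+o_{\mathbb P}(1),\qquad W_n^{\mathsf b}=-\frac1{\sqrt n}\sum_{k=1}^n(w_k-1)Q(k/n)\eta_k .
$$
By the strong law, almost surely the conditional covariance of $W_n^{\mathsf b}$ tends to $\Gamma$ and $\max_{k\le n}\|\eta_k\|=o(\sqrt n)$. Lindeberg's theorem under $\mathbb P^{\mathsf b}$ then gives $W_n^{\mathsf b}\xrightarrow{d}\mathcal N(0,\Gamma)$ almost surely.

By Markov's inequality, every subsequence has a further subsequence along which, almost surely, the remainder tends to zero in $\mathbb P^{\mathsf b}$-probability. This proves the second claim. Weak convergence to a law with a density is uniform over convex Borel sets (Ranga Rao, 1962), which gives (5). ∎

## Appendix B. Proof of Theorem 2

Normalize at $v$, and write $F$ for the correspondingly shifted $F-v$. Let $\mathcal F_k=\sigma(\xi_i,w_i:i\le k)$.

### B.1 Preliminary bounds

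Fix $L$ with $\|J\|<L<c_0$. For some $r>0$,
$$
f(\theta)\ge r\|P_V\theta\|\ \text{ for all }\theta,\qquad f(\theta)\ge\frac{\|\theta\|^2}{2L}\ \text{ for }\|\theta\|\le r. \tag{7}
$$
The first bound holds because $0\in\operatorname{ri}\partial f(0)$. The second follows from (4) and $f(\theta)\ge\langle\theta/L,\theta\rangle-g(\theta/L)$.

Define $s_k$ by $\theta_k=\theta_{k-1}-\alpha_k(D_k+s_k)$. It is normal to $\mathcal X$ at $\theta_k$. Moreover, $\|s_k\|\le\|D_k\|$ and $\|\theta_k-\theta_{k-1}\|\le\alpha_k\|D_k\|$. Put
$$
m_k=\mathbb E[F(\theta_k,\xi_{k+1})\mid\mathcal F_k],\qquad p_k=m_k+s_k,\qquad\zeta_k=D_k-m_{k-1}.
$$
Both $m_k$ and $p_k$ belong to $\partial f(\theta_k)$, and $\zeta_k+k^{-1/2}h$ is a martingale difference. With $Y_k=\theta_k/\alpha_k+s_k=\theta_{k-1}/\alpha_k-D_k$, the relation $1/\alpha_{k+1}-1/\alpha_k=1/c_0$ gives
$$
p_k=Y_k-Y_{k+1}+\theta_k/c_0-\zeta_{k+1}. \tag{8}
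$$

Since $\langle m_k,\theta_k\rangle\ge f(\theta_k)$, A2 yields
$$
\mathbb E[\|\theta_k\|^2\mid\mathcal F_{k-1}]\le\|\theta_{k-1}\|^2-2\alpha_kf(\theta_{k-1})+Ck^{-3/2}\|\theta_{k-1}\|+Ck^{-2}(1+\|\theta_{k-1}\|^2). \tag{9}
$$
Hence $\theta_k$, $D_k$, $p_k$ and $\zeta_k$ are bounded in $L^2$. By the theorem of Robbins and Siegmund (1971), almost surely $\|\theta_k\|$ converges and $\sum\alpha_kf(\theta_{k-1})<\infty$. By (7) and convexity, $\theta_k\to0$ almost surely.

Fix $k_1$, let $\tau=\inf\{k\ge k_1:\|\theta_k\|>r\}$, and write $\mathbb E'X=\mathbb E[X;\tau=\infty]$. We have $\mathbb P(\tau<\infty)\to0$ as $k_1\to\infty$, so it suffices to work on $\{\tau=\infty\}$. Constants may depend on $k_1$.

**Lemma 1.** *We have $\mathbb E'\|\theta_k\|^2\le C/k$ and $\mathbb E'\|Y_k\|^2\le Ck$. Let $\delta\in(0,1)$, $n_0=\lceil\delta n\rceil$ and $t=n^{-1/2}$. For large $n$,*
$$
\sum_{k=n_0}^n\mathbb E'\big[\|D_k\|\,\|P_V\theta_{k-1}\|\big]\le C_\delta,\qquad\frac1n\sum_{k=n_0}^{n-1}\mathbb E'\,\mathcal E_t(\theta_k,p_k)\le C_\delta. \tag{10}
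$$

*Proof.* Let $u_k=\mathbb E[\|\theta_k\|^2;\tau>k]$ and $\phi_k=\mathbb E[f(\theta_k);\tau>k]$. For $k>k_1$, (9) and (7) give
$$
u_k\le u_{k-1}-2\alpha_k\phi_{k-1}+Ck^{-3/2}\sqrt{u_{k-1}}+Ck^{-2},\qquad\phi_{k-1}\ge u_{k-1}/(2L).
$$
As $c_0/L>1$, Young's inequality gives $u_k\le(1-c'/k)u_{k-1}+Ck^{-2}$ for some $c'>1$ and all large $k$. By induction $u_k\le C/k$, which proves the first two claims.

Next, $\phi_{k-1}\le(u_{k-1}-u_k)/(2\alpha_k)+C/k$. Summation by parts gives $\sum_{k=n_0}^n\phi_{k-1}\le C_\delta$. Conditioning on $\mathcal F_{k-1}$ and using (7) proves the first bound in (10).

Let $\bar y$ be the centroid of the convex body $\{f\le t^2\}$. By (7), $\|\bar y\|\le Ct$. The affine function $y\mapsto t^2+\langle p_k,\theta_k-y\rangle$ is nonnegative on this body. By Minkowski's centroid inequality, its maximum there is at most $d+1$ times its value at $\bar y$. It therefore suffices to bound $\sum_{k=n_0}^{n-1}\mathbb E'\langle p_k,\theta_k-\bar y\rangle$ from above.

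Squaring the identity $\theta_k-\bar y+\alpha_ks_k=\theta_{k-1}-\bar y-\alpha_kD_k$ gives
$$
\langle s_k,\theta_k-\bar y\rangle+\langle m_{k-1},\theta_{k-1}-\bar y\rangle\le\frac{\|\theta_{k-1}-\bar y\|^2-\|\theta_k-\bar y\|^2}{2\alpha_k}+\frac{\alpha_k}2\|D_k\|^2-\langle\zeta_k,\theta_{k-1}-\bar y\rangle .
$$
Sum over $n_0\le k\le n$. The left side is at least $\sum_{k=n_0}^{n-1}\langle p_k,\theta_k-\bar y\rangle-t^2$. On the right, sum the first term by parts, and insert the indicator of $\{\tau>k-1\}$ in the martingale part of the last term. Since $u_k\le C/k$, each of the three sums has $\mathbb E'$ at most $C_\delta$. ∎

### B.2 Linearization after time averaging

**Lemma 2.** *For every matrix-valued function $\rho$ of bounded variation on $[0,1]$,*
$$
\frac1{\sqrt n}\sum_{k=1}^{n-1}\rho(k/n)(\theta_k-Jp_k)\xrightarrow{\ \mathbb P\ }0 .
$$

*Proof.* By linearity we may take $\rho$ scalar and nonnegative. Write $\rho_k=\rho(k/n)$, $t=n^{-1/2}$ and
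$$
X_n(a)=t\sum_{k=1}^{n-1}\rho_k\langle a,\theta_k-Jp_k\rangle.
$$
Since $X_n(-a)=-X_n(a)$, it is enough to show $\mathbb E'\max\{X_n(a),0\}\to0$ for every $a$.

Fix $\delta,\varepsilon\in(0,1)$. By (8), summation by parts and Lemma 1, the terms with $k<n_0$ contribute at most $C\sqrt\delta$. For the remaining terms take $Z$ from Theorem 3 and put $\beta_k=\rho_k(Z(\theta_k)-Ja)$. By (c), their sum is at most
$$
t\sum_{k=n_0}^{n-1}\langle\beta_k,p_k\rangle+\frac\varepsilon n\sum_{k=n_0}^{n-1}\rho_k\mathcal E_t(\theta_k,p_k).
$$
By (10), the second sum contributes at most $C_\delta\varepsilon$.

Insert (8) in the first sum. The vector $\beta_k$ is $\mathcal F_k$-measurable, and $\|\beta_k\|\le C\varepsilon$ by (a). So the terms containing $\theta_k/c_0$ and $\zeta_{k+1}$ contribute at most $C\varepsilon$. Sum the terms $\langle\beta_k,Y_k-Y_{k+1}\rangle$ by parts. The boundary terms and the increments of $\rho$ contribute at most $C\varepsilon$. What remains is
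$$
t\sum_{k=n_0+1}^{n-1}\rho_{k-1}\langle Z(\theta_k)-Z(\theta_{k-1}),Y_k\rangle .
$$
By (b), its absolute value is at most
$$
C\varepsilon\sum_k\alpha_k\|D_k\|\,\|P_VY_k\|\le C\varepsilon\sum_k\big(\|D_k\|\,\|P_V\theta_{k-1}\|+\alpha_k\|D_k\|^2\big).
$$
By (10), this contributes at most $C_\delta\varepsilon$. Let $n\to\infty$, then $\varepsilon\to0$, and then $\delta\to0$. ∎

### B.3 Continuity of the noise

**Lemma 3.** *We have $\mathbb EP_R\eta_1=0$, and $\mathbb E\|P_R(F(\theta,\xi)-F(0,\xi))\|^2\to0$ as $\theta\to0$.*

*Proof.* The function $g$ vanishes on $S=\partial f(0)$, which is a neighbourhood of $0$ in $V$. So $V\subset\ker J$, that is, $R\perp V$. The first claim follows because $\mathbb E\eta_1\in S$.

Let $e\in R$. The subdifferential of $\mathbb E\ell(\cdot,\xi)$ at $0$ is contained in $V$, so its directional derivatives along $e$ and $-e$ sum to zero. For $\ell(\cdot,\xi)$ the same sum is nonnegative, and it has mean zero by monotone convergence. Hence $\langle\cdot,e\rangle$ is almost surely constant on $\partial\ell(0,\xi)$. Subdifferentials are locally bounded and have closed graphs, so $\langle F(\theta,\xi),e\rangle\to\langle F(0,\xi),e\rangle$ almost surely.

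For $\|\theta\|\le1$, monotonicity gives $\|F(\theta,\xi)\|\le(2\sqrt d+1)\max_y\|F(y,\xi)\|$, where $y$ ranges over the basis vectors multiplied by $\pm2\sqrt d$. Dominated convergence completes the proof. ∎

### B.4 Conclusion

Lemma 2 with $\rho=I-P_R$ gives $\sqrt n(I-P_R)\bar\theta_n\to0$. Write $Q_k=Q(k/n)$. Lemma 2 with $\rho=QH$, combined with (8), gives
$$
\sum_{k=1}^{n-1}Q_k(H-c_0^{-1}I)\theta_k-\sum_{k=1}^{n-1}Q_k(Y_k-Y_{k+1})=-\sum_{k=1}^{n-1}Q_k\zeta_{k+1}+o_{\mathbb P}(\sqrt n).
$$
Sum the second term by parts. The boundary terms are $o_{\mathbb P}(\sqrt n)$ because $Q(1)=0$. The difference $Y_k-k\theta_k/c_0$ is bounded in $L^2$. Since $c_0H-I\succ0$ on $R$, we have $k(Q_k-Q_{k-1})-(k/n)Q'(k/n)\to0$ uniformly in $1\le k\le n$. Finally,
$$
Q(s)(H-c_0^{-1}I)-c_0^{-1}sQ'(s)=P_R .
$$
So the left side equals $\sum_{k=1}^{n-1}P_R\theta_k+o_{\mathbb P}(\sqrt n)$. Shifting the index by uniform continuity of $Q$, we obtain
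$$
\sqrt n\,\bar\theta_n=-\frac1{\sqrt n}\sum_{k=1}^nQ_k\zeta_k+o_{\mathbb P}(1).
$$
The vectors $P_R(\zeta_k+k^{-1/2}h-w_k\eta_k)\mathbf 1\{\tau>k-1\}$ are martingale differences. Their second moments tend to zero by Lemma 3 and dominated convergence. We may therefore replace $\zeta_k$ by $w_k\eta_k-k^{-1/2}h$. It remains to note that $\int_0^1Q(s)s^{-1/2}ds=2\Psi$. ∎

## Appendix C. Proof of Theorem 3

Besides Alexandrov's theorem, we use three known results.

- **(F1)** For almost every $v$, each minimizer $\theta$ of $f-\langle v,\cdot\rangle$ satisfies $v\in\operatorname{ri}\partial f(\theta)$ (Drusvyatskiy and Lewis, 2011).
- **(F2)** Let $g_n\ge0$ be closed convex functions on a Euclidean space, uniformly bounded near $0$. Then a subsequence epi-converges to a closed convex function $g_\infty$. The convergence is locally uniform on $\operatorname{int}\operatorname{dom}g_\infty$, and $g_n^*$ epi-converges to $g_\infty^*$ (Rockafellar and Wets, 1998, Theorems 7.6, 7.17 and 11.34).
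- **(F3)** If every point of a convex set $S$ is a limit of points of convex sets $S_n$, then each compact subset of $\operatorname{int}S$ lies in $S_n$ for large $n$ (ibid., Proposition 4.15).

### C.1 A covering lemma

For $y\in\mathcal V$, define the section
$$
K_t(y)=\{q:\ g(y+q)+g(y-q)-2g(y)\le t^2\}.
$$
It is a closed symmetric convex neighbourhood of $0$. It is bounded because $\operatorname{dom}f$ has interior points. Let $|\cdot|_{y,t}$ be the norm with this unit ball. Sections increase with $t$, and $K_{2t}(y)\subset4K_t(y)$ by convexity.

If $g$ is differentiable at $v$, put $g_v(q)=g(v+q)-g(v)-\langle\theta^\star(v),q\rangle\ge0$. For $M\ge1$, call $y$ *$(M,t)$-close to $v$* if
$$
|y-v|_{v,t}\le M\qquad\text{and}\qquad g_v\le Mt^2\ \text{ on }\ y-v+M^{-1}K_t(v).
$$
This property is preserved when $M$ increases. If it holds, every point of $y+(2M)^{-1}K_t(v)$ is $(2M,t)$-close to $v$.

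**Lemma 4.** *If $y$ is $(M,t)$-close to $v$, then $(2M^2)^{-1}K_t(v)\subset K_t(y)\subset6(M+1)K_t(v)$.*

*Proof.* The second difference defining $K_t(y)$ equals $g_v(y-v+q)+g_v(y-v-q)-2g_v(y-v)$. It is convex in $q$, vanishes at $0$, and is at most $2Mt^2$ on $M^{-1}K_t(v)$. This gives the first inclusion.

If $q\in K_t(y)$, then $g_v(y-v\pm q)\le(2M+1)t^2$. Also $g_v(-(y-v)/M)\le t^2$. Combining these points with weights $1/(M+1)$ and $M/(M+1)$ gives $g_v(\pm q/(M+1))\le3t^2$. The second inclusion follows. ∎

**Lemma 5.** *Let $A\subset\mathcal V$ be a compact set of differentiability points of $g$. Almost every $v\in A$ has the following property. If $M\ge1$, $t_n\in(0,1]$, $q_n\to v$, and $q_n$ is $(M,t_n)$-close to $v$, then there are $v_n\in A$ with $|v_n-q_n|_{v,t_n}\to0$.*

*Proof.* For an integer $M$, let $A_M$ be the set of $v\in A$ such that, for every $\delta>0$, there are $t_v\in(0,1]$ and $q_v$ with
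$$
\|q_v-v\|\le\delta,\qquad q_v\text{ is }(M,t_v)\text{-close to }v,\qquad\big(q_v+M^{-1}K_{t_v}(v)\big)\cap A=\emptyset .
$$
The property can fail only on $\bigcup_MA_M$. Fix $M$ and $\delta$, choose $t_v$ and $q_v$ for each $v\in A_M$, and put
$$
B_v=K_{t_v}(v)\cap\{\|q\|\le\delta\},\qquad O_v=q_v+(2M)^{-1}B_v .
$$
Each $O_v$ lies in $A^{2\delta}\setminus A$, where $A^{2\delta}$ is the closed $2\delta$-neighbourhood of $A$.

For $j=1,2,\dots$ in turn, select a maximal family of sets $O_v$ with $2^{-j}<t_v\le2^{1-j}$ that are disjoint from each other and from those selected earlier. The selected family is countable, since each set has interior points. Every $O_{v'}$ meets a selected $O_v$ with $t_{v'}\le2t_v$.

Let $y$ be a common point of these two sets. Applying Lemma 4 twice, with constants depending only on $M$,
$$
K_{t_{v'}}(v')\subset CK_{t_{v'}}(y)\subset4CK_{t_v}(y)\subset C'K_{t_v}(v).
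$$
Hence $B_{v'}\subset C'B_v$. Since $y-v'\in2MB_{v'}$ and $y-v\in2MB_v$, we get $v'\in v+C''B_v$.

The outer measure of $A_M$ is thus at most a constant times the total volume of the selected sets. So it is at most $C_{M,d}\operatorname{vol}(A^{2\delta}\setminus A)$, which tends to zero as $\delta\to0$. ∎

### C.2 The set $\mathcal V_0$

The gradient $\theta^\star(\cdot)$ of $g$ is continuous on the set where it exists. On this set the map $v\mapsto S(v)$ has a closed graph, so it is measurable. The theorems of Alexandrov, Lusin and Egorov, together with (F1), show that almost all of $\mathcal V$ is covered by countably many compact sets $A$ such that:

- the expansion (4) holds uniformly in $v\in A$, and $v\in\operatorname{ri}S(v)$ for all $v\in A$;
- the functions $J(v)$, $P_{V(v)}$ and $\operatorname{dist}(y,S(v))$, $y\in\mathbb Q^d$, are continuous on $A$.

Let $\mathcal V_0$ consist of the points that lie in one of these sets and satisfy Lemma 5 for it.

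Fix such a point and its set $A$, and normalize. Then $S=\{g=0\}$ contains a closed ball of $V$ of some radius $r>0$ around $0$, so $V\subset\ker J$. Put $U=V^\perp$, and write $U=R\oplus N$ as an orthogonal sum. For $p\in\partial f(\theta)$, abbreviate $\mathcal E=\mathcal E_t(\theta,p)$. Since $f(\theta)+g(p)=\langle p,\theta\rangle$,
$$
t^2+f(\theta)+g(p)\le t^2\mathcal E. \tag{11}
$$

Suppose that $a\in\ker J$. For small $t$, Fenchel's inequality, (4) and (11) give $\langle ta/\varepsilon,\theta\rangle\le g(ta/\varepsilon)+f(\theta)\le t^2\mathcal E$. So $Z=0$ satisfies (a)–(c).

These properties are additive in $(a,Z,\varepsilon)$. We may thus assume that $a\in R$, and we put $e=Ja$. It suffices to show that every sequence $t_n\downarrow0$ has a subsequence along which $Z$ exists. From now on $t=t_n$ and $|\cdot|_n=|\cdot|_{0,t_n}$.

### C.3 Rescaling

For all $q$ and $\theta$, and for $b\in V$,
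$$
|\langle q,\theta\rangle|\le|q|_n\,(t^2+f(\theta)),\qquad|b|_n\le\|b\|/r,\qquad|tq|_n\to\langle Jq,q\rangle^{1/2}. \tag{12}
$$
These follow, respectively, from Fenchel's inequality, the choice of $r$, and (4). We also have
$$
|p|_n\le2\mathcal E\qquad\text{for }p\in\partial f(\theta). \tag{13}
$$
To see this, let $f(y)\le t^2$. Then $\langle p,y\rangle\le g(p)+t^2$ and $-\langle p,y\rangle\le\langle p,\theta-y\rangle$. So $q=p/(2\mathcal E)$ satisfies $|\langle q,y\rangle|\le t^2/2$. If $t^2<f(y)<\infty$, applying this to $t^2y/f(y)$ gives $|\langle q,y\rangle|\le f(y)/2$. Hence $g(\pm q)\le t^2/2$, which is (13).

By John's theorem, $|\cdot|_n$ is within a factor $\sqrt d$ of a Euclidean norm on $U$. Define $\Lambda_n:U\to U$ as multiplication by $t$ on $R$. On $N$, let it be an isometry onto the orthogonal complement of $R$ for this Euclidean norm. By (12),
$$
\Lambda_n=tI\ \text{ on }R,\qquad C^{-1}\|z\|\le|\Lambda_nz|_n\le C\|z\|,\qquad\|\Lambda_n\|\to0. \tag{14}
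$$
The last claim holds because the compact sets $K_t(0)\cap U$ decrease to a subset of $S\cap U=\{0\}$.

To a pair $p\in\partial f(\theta)$ we attach the coordinates
$$
x=x_n(\theta)=t^{-2}\Lambda_n^\top P_U\theta,\qquad z=\Lambda_n^{-1}P_Up,\qquad b=P_Vp .
$$
By (11)–(14),
$$
\|x\|+\|z\|\le C\mathcal E,\qquad\langle a,x\rangle=\frac{\langle a,\theta\rangle}t,\qquad\frac{\langle p,y\rangle}{t^2}=\langle z,x_n(y)\rangle+\frac{\langle b,y\rangle}{t^2}\quad\text{for all }y. \tag{15}
$$

The functions $g_n=t^{-2}g\circ\Lambda_n$ on $U$ are uniformly bounded near $0$. Pass to the subsequence given by (F2), and put $\Omega=\operatorname{int}\operatorname{dom}g_\infty$ and $f_\infty=g_\infty^*$. Then $0\in\Omega$, $g_\infty(0)=f_\infty(0)=0$, and $f_\infty$ has compact sublevel sets.

Since $f$ is coercive, $g_n^*(x)=\min\{t^{-2}f(y):x_n(y)=x\}$. By (F2), every $x_1\in\operatorname{dom}f_\infty$ has a *recovery sequence* $y_n$, meaning that
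$$
x_n(y_n)\to x_1,\qquad t^{-2}f(y_n)\to f_\infty(x_1). \tag{16}
$$
By (12), the vectors $t^{-2}P_Vy_n$ are bounded.

### C.4 The limit splits

Let $z'\in\Omega$, and choose $\lambda>1$ with $\lambda z'\in\Omega$. The set $\Lambda_nz'+(1-1/\lambda)K_t(0)$ lies in the convex hull of $\lambda\Lambda_nz'$ and $K_t(0)$, on which $g\le Ct^2$ for large $n$. Thus $\Lambda_nz'$ is $(M,t)$-close to $0$ for some $M$ independent of $n$. It tends to $0$ by (14). Lemma 5 provides $v_n\in A$ with
$$
|v_n-\Lambda_nz'|_n\to0 .
$$
We call these points *anchors* for $z'$. They tend to $0$, and they are eventually $(2M,t)$-close to $0$.

A convex function that is bounded on a ball is Lipschitz on the half ball. Applying this in the norm $|\cdot|_n$ around $\Lambda_nz''$ and around $v_n$, we get
$$
t^{-2}g\big(v_n+\Lambda_n(z''-z')\big)\to g_\infty(z'')\quad(z''\in\Omega),\qquad|\langle q,\theta^\star(v_n)\rangle|\le Ct^2|q|_n\quad(q\in\mathbb R^d). \tag{17}
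$$

**Lemma 6.** *After composing all $\Lambda_n$ with one fixed linear map that preserves (14), the function $f_\infty(x)-\frac12\langle Hx,x\rangle$ is invariant under translations by $R$.*

*Proof.* By (4), $R\subset\operatorname{dom}g_\infty$, so $\Omega+R=\Omega$. Let $z'\in\Omega$ have anchors $v_n$, and let $u\in R$. Uniformity of (4) on $A$ and continuity of $J$ on $A$ give
$$
t^{-2}\big(g(v_n+tu)-g(v_n)\big)=t^{-1}\langle\theta^\star(v_n),u\rangle+\tfrac12\langle Ju,u\rangle+o(1).
$$
By (17), the left side tends to $g_\infty(z'+u)-g_\infty(z')$. So there is a map $\psi:\Omega\cap N\to R$ with
$$
g_\infty(u+y)=\tfrac12\langle Ju,u\rangle+\langle\psi(y),u\rangle+g_\infty(y),\qquad u\in R,\ y\in\Omega\cap N .
$$
This expression is convex in $y$ for every $u$. Replacing $u$ by $su$ and letting $s\to\pm\infty$ shows that $\psi$ is affine. Since $g_\infty\ge0=g_\infty(0)$, we have $\psi(0)=0$, so $\psi$ extends to a linear map on $N$.

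Compose $\Lambda_n$ with the shear $u+y\mapsto u-H\psi(y)+y$. The new limit has the form $\frac12\langle Ju,u\rangle+\chi(y)$ on $\Omega$. Its conjugate can be computed as a supremum over $\Omega$, and the claim follows. ∎

We use these modified maps from now on. Relations (15)–(17) remain valid for them.

### C.5 Construction of the vector field

Put $\Delta=\langle a,x\rangle-\langle z,e\rangle$. We first treat pairs with large $\mathcal E$.

**Lemma 7.** *There is $M_0$ such that, for large $n$, every pair with $\mathcal E\ge M_0$ satisfies $\Delta\le\varepsilon\mathcal E$.*

*Proof.* Let $m=8/\varepsilon$. By Fenchel's inequality, $m\langle a,x\rangle\le g_n(ma)+t^{-2}f(\theta)\le C_m+\mathcal E$.

By Lemma 6, $-me\in\operatorname{dom}f_\infty$. Let $y_n$ be a recovery sequence for this point. The inequality $\langle p,y_n\rangle\le f(y_n)+g(p)$, together with (11) and (15), gives
$$
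-m\langle z,e\rangle\le C_m(1+\|p\|)+\mathcal E+o(1)\|z\|\le C_m'+3\mathcal E .
$$
Hence $\Delta\le C_m''+\varepsilon\mathcal E/2$. ∎

**Lemma 8.** *Every $x_0\in\operatorname{dom}f_\infty$ has a bounded open neighbourhood $O\subset U$ with the following property. There are affine maps $\kappa_n:U\to V$, with coefficients bounded in $n$, such that for large $n$*
$$
\Delta+\langle b,\kappa_n(x)\rangle\le2\varepsilon\mathcal E\qquad\text{for all pairs with }x\in O. \tag{18}
$$

*Proof.* **Step 1: choices.** Let $\delta\in(0,1)$ be a small number, fixed in Step 4, and put $x_1=x_0-\delta e$. By Lemma 6,
$$
f_\infty(x_0)-f_\infty(x_1)=\delta\langle a,x_0\rangle-\tfrac12\delta^2\langle a,e\rangle. \tag{19}
$$
Let $y_n$ be a recovery sequence for $x_1$. Choose $z'\in\Omega$ and an open ball $O$ around $x_0$, of radius at most $\delta^2$, such that
$$
\langle z',x\rangle-g_\infty(z')>f_\infty(x_0)-\delta^2\qquad\text{on }O. \tag{20}
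$$
Let $v_n$ be anchors for $z'$.

**Step 2: the sets $S(v_n)$.** We have $P_{V(v_n)}\to P_V$. So for large $n$, $V(v_n)=\{b'+L_nb':b'\in V\}$ with a linear map $L_n:V\to U$. Put
$$
S_n=P_V\big(S(v_n)-v_n\big)=\{b'\in V:\ v_n+b'+L_nb'\in S(v_n)\}.
$$
By continuity of the distance functions on $A$, every point of $S$ is a limit of points of $S_n$. By (F3), applied in $V$, each compact subset of $\operatorname{ri}S$ eventually lies in $S_n$.

On $S(v_n)$ the function $g$ is affine, with slope $\theta^\star(v_n)$. For large $n$ and all $b'\in V$ with $\|b'\|\le r/2$, we have $\pm b'\in S_n$, and therefore $b'+L_nb'\in K_t(v_n)$. Lemma 4 now gives
$$
|b'+L_nb'|_n\le C\|b'\|,\qquad b'\in V .
$$
By (12) and (14), the maps $\Lambda_n^{-1}L_n$ are bounded. Define $\kappa_n$ by requiring, for all $b'\in V$,
$$
\delta\langle b',\kappa_n(x)\rangle=\langle\Lambda_n^{-1}L_nb',x\rangle-t^{-2}\langle b'+L_nb',\theta^\star(v_n)\rangle+t^{-2}\langle b',y_n\rangle .
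$$
Its coefficients are bounded, by (17) and the remark after (16).

**Step 3: cancellation across the kink.** Fix $M$ and consider pairs with $\mathcal E\le M$. All $o(1)$ terms below are uniform over these pairs. They satisfy $\|p\|^2\le M$ and $g(p)\le Mt^2$. Since $g$ is lower semicontinuous, $\operatorname{dist}(b,S)\le\operatorname{dist}(p,S)=o(1)$.

For each $\lambda\in(0,1)$, the points $\lambda b$ therefore eventually lie in a fixed compact subset of $\operatorname{ri}S$. By Step 2 there are numbers $\lambda_n\to1$ such that, for all these pairs,
$$
q:=v_n+\lambda_n(b+L_nb)\in S(v_n).
$$
The subgradient inequality and Fenchel's inequality give
$$
\langle p,\theta-y_n\rangle\ge f(\theta)-f(y_n)\ge\langle q,\theta\rangle-g(q)-f(y_n).
$$
By (12) and (15)–(17),
$$
\begin{aligned}
t^{-2}\langle p,\theta-y_n\rangle&=\langle z,x-x_1\rangle+t^{-2}\langle b,\theta\rangle-t^{-2}\langle b,y_n\rangle+o(1),\\
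t^{-2}\langle q,\theta\rangle&=\langle z',x\rangle+t^{-2}\langle b,\theta\rangle+\langle\Lambda_n^{-1}L_nb,x\rangle+o(1),\\
t^{-2}g(q)&=g_\infty(z')+t^{-2}\langle b+L_nb,\theta^\star(v_n)\rangle+o(1).
\end{aligned}
$$
The terms $t^{-2}\langle b,\theta\rangle$ cancel, leaving
$$
\langle z,x-x_1\rangle\ge\langle z',x\rangle-g_\infty(z')-f_\infty(x_1)+\delta\langle b,\kappa_n(x)\rangle-o(1). \tag{21}
$$

**Step 4: conclusion.** For $x\in O$, the left side of (21) is at most $\delta\langle z,e\rangle+C\delta^2\mathcal E$. Insert (19) and (20), and divide by $\delta$. This gives
$$
\Delta+\langle b,\kappa_n(x)\rangle\le C\delta\,\mathcal E+o(1),
$$
where $C$ depends only on $a$, $J$ and the constant in (15). Fix $\delta$ with $C\delta\le\varepsilon$. Then (18) holds for $\mathcal E\le M$ and large $n$.

Neither $O$ nor $\kappa_n$ depends on $M$, and $\|b\|\le\sqrt{\mathcal E}$. We can therefore take $M\ge M_0$ so large that $|\langle b,\kappa_n(x)\rangle|\le\varepsilon\mathcal E$ whenever $x\in O$ and $\mathcal E>M$. Lemma 7 gives (18) for these remaining pairs. ∎

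Cover the compact set $\{f_\infty\le M_0\}$ by finitely many neighbourhoods $O_i$ from Lemma 8, with maps $\kappa_{n,i}$. Choose Lipschitz functions $\varphi_i\ge0$ supported in $O_i$. Require their sum $\varphi$ to be at most $1$, and equal to $1$ on a neighbourhood of $\{f_\infty\le M_0\}$. The map $\bar\kappa_n=\sum_i\varphi_i\kappa_{n,i}$ is bounded and Lipschitz, uniformly in $n$.

Pairs with $\mathcal E\le M_0$ have bounded $x$ and $g_n^*(x)\le M_0$. By epi-convergence, they satisfy $\varphi(x)=1$ for large $n$. Add the inequ
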